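\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{appendix}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{alg}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\HD}{\mathcal U^{\rm HD}}
\newcommand{\HR}{\mathcal U^{\rm HR}}
\newcommand{\valid}{\mathcal U^{\rm HD}_{\rm valid}}

\begin{document}

\title{A Short Convergence Proof for Mean-Variance Optimization in
Finite-Horizon Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xia and Yu (2025) proposed an iterative algorithm for maximizing the mean minus
a multiple of the variance of the total reward in a finite-horizon Markov
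decision process (MDP). Their main theorem says that the algorithm stops at a
fixed point which is a strict local optimum among mixed policies and a local
optimum in an auxiliary parameter, the pseudo mean. We give an elementary proof
of the whole theorem. Each policy is represented by a parabola whose vertex
records its mean and its value. Near the final pseudo mean, the parabola of the
output policy lies on or above all the others, and both kinds of local
optimality are read off from this inequality. No performance difference formula,
derivative formula or Bellman equation is needed. The proof also gives
optimality against every randomized policy with a nearby mean, and it covers a
case in which the original derivative argument does not yield strictness.
\end{abstract}

\noindent\textbf{Keywords:} Markov decision process; mean-variance optimization;
pseudo mean; iterative algorithm; local optimum

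\section{Introduction}\label{sec:intro}

The mean-variance criterion of \cite{markowitz} weighs the expected return of a
decision against its variability. Over several periods the variance does not
split into stagewise terms, so dynamic programming cannot be applied to it
directly. Several lines of research get around this by means of one auxiliary
scalar.

In portfolio selection, \cite{ling} embedded the problem in a parametric family
of quadratic control problems. For MDPs, \cite{filar} worked with state-action
frequencies, and \cite{huang} reduced several mean-variance criteria to
parametric linear programming. \cite{mannor} treated the finite-horizon total
reward by adding the accumulated reward to the state. The pseudo mean comes from
the work of \cite{xia16,xia20} on the steady-state variance. In reinforcement
learning, \cite{zhang} use a similar alternation between a policy and a scalar.

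\cite{xiayu} developed the pseudo mean method for the finite-horizon total
reward. Their main result, Theorem~6 of that paper, establishes the convergence
and local optimality of a policy iteration type algorithm. Its proof passes to
Markov policies of an augmented MDP and uses five lemmas of sensitivity-based
optimization: two difference formulas, two derivative formulas and an optimality
condition. It also uses a partition of the pseudo means by break points, which
is obtained through a nested subsequence argument.

Here we prove the same theorem from two facts. First, the pseudo mean-variance
of a policy is a parabola in the pseudo mean. Second, a randomized policy is a
lottery over finitely many deterministic ones. Comparing the parabolas near the
final pseudo mean gives a single inequality, \eqref{eq:key} below. Maximizing
it over policies gives local optimality of the pseudo mean. Evaluating it at
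the mean of a competing policy gives local optimality of the policy, with
strictness.

The ingredients have a history. The closest work is \cite{xiama}, on the
steady-state variance. They describe the inner optimal value as an envelope of
congruent parabolas, note that a fixed point where two pieces meet need not be a
local maximum or minimum of the envelope, and use the parabolas to discard
dominated policies. Their analysis rests on parametric linear programming, and
for local optimality in the policy space they refer to \cite{xia20}. The fact
that inactive pieces of a finite maximum stay inactive nearby is a standard tool
in polyhedral difference-of-convex programming; see \cite{pham} and the proof of
Theorem~3.3 in \cite{huong}. The lottery is the construction of \cite{kuhn}. We
keep the monotonicity argument of Xia and Yu and the ideas behind their parts
(i) and (iii). Everything that we use is proved below.

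This paper makes three contributions. First, it removes the sensitivity analysis
and the global partition from the proof. Second, it settles two points that the
original argument leaves open: the improvement requested at a break point always
exists, and strict local optimality holds even when the directional derivative
vanishes. Third, it shows that the output is optimal against all
history-dependent randomized policies with a nearby mean. For completeness, we
add short proofs of the dynamic programming reduction and of global convergence
in linear models. The main proof uses neither.

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:opt} introduces
the parabolas. Section~\ref{sec:alg} states the algorithm and the main result,
Theorem~\ref{thm:main}. Section~\ref{sec:ex} gives two examples, and
Section~\ref{sec:con} concludes. Proofs are in the appendix, where
Section~\ref{app:main} contains the entire proof of the main result.

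\section{Problem Formulation}\label{sec:model}

Let $\mathcal S$ and $\mathcal A$ be finite sets of states and actions, and let
$\mathcal A(s)\neq\emptyset$ be the set of actions admissible at $s$. At each
epoch $t=0,\dots,T-1$, taking action $a_t$ in state $s_t$ earns
$r_t(s_t,a_t)\in[\underline r,\bar r]$ and leads to a state drawn from
$P_t(\cdot\,|s_t,a_t)$. The total reward
\[
R=\sum_{t=0}^{T-1}r_t(s_t,a_t)
\]
lies in $\mathcal Y=[T\underline r,T\bar r]$.

A \emph{randomized policy} $w\in\HR$ assigns a distribution $w(\cdot\,|h)$ on
$\mathcal A(s_t)$ to each history $h=(s_0,a_0,\dots,s_t)$ with $t<T$. A
\emph{deterministic policy} $v\in\HD$ assigns a single action $v(h)$. The set
$\HD$ is finite. For $u,v\in\HD$ and $\delta\in[0,1]$, the \emph{mixed policy}
$(1-\delta)u+\delta v$ follows $v$ with probability $\delta$ and $u$ otherwise.
The coin may be tossed once at the start, or independently at every epoch. Our
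results hold under both conventions.

Fix $\lambda\ge0$ and an initial state $s_0$. The mean and the value of a policy
$w$, and the optimal value, are
\[
\mu^w=\E^w[R],\qquad J^w=\mu^w-\lambda\Var^w(R),\qquad J^*=\sup_{w\in\HR}J^w .
\]
We suppress $s_0$ in the notation. Since every history records $s_0$, policies
chosen separately for the different initial states can be \emph{pasted} into one
policy. A policy is \emph{optimal} if it attains $J^*$ at every initial state.

\section{Optimization Approach}\label{sec:opt}

For a \emph{pseudo mean} $y\in\mathbb R$, the \emph{pseudo mean-variance} of $w$
is $\hat J^w(y)=\E^w[R-\lambda(R-y)^2]$. Since
$\E^w[(R-y)^2]=\Var^w(R)+(y-\mu^w)^2$, we have
\begin{equation}\label{eq:par}
\hat J^w(y)=J^w-\lambda(y-\mu^w)^2 .
\end{equation}
Thus $\hat J^w$ is a parabola with vertex $(\mu^w,J^w)$, or a horizontal line if
$\lambda=0$. In particular, $\hat J^w(y)\le J^w=\hat J^w(\mu^w)$.

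The \emph{inner problem} at $y$ is $\hat J^*(y)=\sup_{w\in\HR}\hat J^w(y)$, and a
policy attaining this supremum is \emph{inner optimal at $y$}. We write $B(y)$
for the set of deterministic policies that are inner optimal at $y$.

The inner problem is solved by the recursion $V_T(s,y)=-\lambda y^2$,
\begin{equation}\label{eq:dp}
V_t(s,y)=\max_{a\in\mathcal A(s)}\Big\{r_t(s,a)+\sum_{s'}P_t(s'|s,a)\,
V_{t+1}\big(s',y-r_t(s,a)\big)\Big\}.
\end{equation}
Given $y$, put $y_t=y-\sum_{\tau<t}r_\tau(s_\tau,a_\tau)$, and call $a_t$
\emph{greedy for $y$} if it attains the maximum in \eqref{eq:dp} at $(s_t,y_t)$.
The following statement summarizes the structural results of
\citet[Theorems 1--5]{xiayu}.

\begin{thm}\label{thm:dp}
We have $\hat J^*(y)=V_0(s_0,y)$, and a policy in $\HR$ is inner optimal at $y$
if and only if its actions are almost surely greedy for $y$. The real line
splits into finitely many intervals, on each of which $\hat J^*$ is the parabola
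of one deterministic policy. Moreover $J^*=\max_y\hat J^*(y)$, and every policy
that is inner optimal at a maximizer attains $J^*$.
\end{thm}

\section{Algorithm}\label{sec:alg}

We recall the definitions and the algorithm of \cite{xiayu}.

\begin{definition}\label{def:break}
A number $y$ is a \emph{break point} if there are real numbers $y'<y<y''$ and a
deterministic policy that is inner optimal at every point of $[y',y]$ and at no
point of $(y,y'']$. A pair $(u,y)$ is a \emph{fixed point} if $y=\mu^u$ and
$u\in B(y)$.
\end{definition}

\begin{alg}\label{alg:main}
Fix $s_0$ and start from any $u\in\HD$.
\begin{enumerate}
\item \emph{Evaluation.} Set $y=\mu^u$.
\item \emph{Improvement.} If $u\notin B(y)$, replace $u$ by any $v\in B(y)$ and
go to line~1.
\item \emph{Break point.} If $y$ is a break point, replace $u$ by any
$v\in B(y)$ with $J^v>J^u$ and go to line~1.
\item Return $(u^*,y^*)=(u,y)$.
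\end{enumerate}
\end{alg}

\begin{definition}\label{def:local}
A set $\mathcal V\subseteq\HD$ is a \emph{valid pruned policy space} if it
contains an optimal policy. A policy $u\in\mathcal V$ is a \emph{local optimum}
in the mixed policy space generated by $\mathcal V$ if, for some $\epsilon>0$,
\[
J^{(1-\delta)u+\delta v}\le J^u\qquad
\text{for all }v\in\mathcal V,\ \delta\in(0,\epsilon),\ s_0\in\mathcal S.
\]
It is a \emph{strict} local optimum if, for each $v\in\mathcal V\setminus\{u\}$,
there is an initial state at which the inequality is strict for all
$\delta\in(0,\epsilon)$.
\end{definition}

\begin{thm}\label{thm:main}
Every step of Algorithm~\ref{alg:main} can be carried out. Whatever choices are
made, the algorithm stops after finitely many steps at a fixed point
$(u^*,y^*)$. Run it for each initial state and paste the outputs into one policy
$u^*$, with $y^*=y^*(s_0)$. Then the following hold.
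\begin{itemize}
\item[(i)] The set
\[
\valid(u^*)=\big\{v\in\HD:\hat J^v(y^*)\ne\hat J^{u^*}(y^*)
\text{ for some }s_0\big\}\cup\{u^*\}
\]
is a valid pruned policy space.
\item[(ii)] There is $\epsilon>0$ such that
$J^{(1-\delta)u^*+\delta v}\le J^{u^*}$ for all $v\in\HD$,
$\delta\in(0,\epsilon)$ and $s_0\in\mathcal S$. The inequality is strict at every
$s_0$ where $\hat J^v(y^*)\ne\hat J^{u^*}(y^*)$. In particular, $u^*$ is a strict
local optimum in the mixed policy space generated by $\valid(u^*)$.
\item[(iii)] For each $s_0$, the pseudo mean $y^*$ is a local maximizer of
$\hat J^*$ on $\mathbb R$, and hence on $\mathcal Y$.
\item[(iv)] For each $s_0$ there is $\eta>0$ such that every randomized or mixed
policy $w$ with $|\mu^w-y^*|\le\eta$ satisfies
$J^w\le J^{u^*}-\lambda(\mu^w-y^*)^2$.
\end{itemize}
\end{thm}

\begin{remark}
The convergence statement and parts (i)--(iii) are Theorem~6 of \cite{xiayu}.
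Part (iv) is additional. Strictness cannot hold for $v=u^*$, or at an initial
state from which $v$ and $u^*$ act identically. Definition~\ref{def:local}
therefore asks for it at some initial state, as in Remark~2 of that paper. Xia
and Yu draw their replacement policies from the recursion \eqref{eq:dp}.
Remark~\ref{rem:impl} in the appendix checks that this implementation is covered.
\end{remark}

Theorem~7 of \cite{xiayu} is a companion result on global convergence for linear
models. Identity \eqref{eq:par} also gives a short proof of it. We make the
standing assumptions explicit, and convergence here refers to the values.

\begin{thm}\label{thm:global}
In place of the finite model, let $s_{t+1}=f_t(s_t,a_t,\xi_t)$ with rewards
$r_t(s_t,a_t,\xi_t)$, where the $\xi_t$ are independent. Suppose that $f_t$ and
$r_t$ are affine in $(s,a)$ with square-integrable coefficients, that
$\mathcal A$ is compact, and that the set of admissible state-action pairs is
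convex. Policies may use the past noise and an independent random seed. If
$y^{(k)}=\mu^{u^{(k)}}$ and $u^{(k+1)}$ is inner optimal at $y^{(k)}$ for all
$k\ge0$, then $J^{u^{(k)}}\uparrow J^*$. In particular, the policy of any fixed
point attains $J^*$.
\end{thm}

\section{Examples}\label{sec:ex}

In both examples the derivative along a mixture vanishes at a fixed point. The
fixed point is a strict minimum along the mixture in the first example and a
strict maximum in the second.

\begin{example}[The break point step is needed]
Take $T=1$, $\lambda=1$ and one state. Let the policies $u$ and $v$ earn $0$ and
$1$. Then $\hat J^u(y)=-y^2$ and $\hat J^v(y)=2y-y^2$, so $(u,0)$ is a fixed
point and $0$ is a break point. Since
\[
J^{(1-\delta)u+\delta v}=\delta-\delta(1-\delta)=\delta^2,
\]
the policy $u$ is not a local optimum. Line~3 replaces it by $v$.
\end{example}

\begin{example}[Strictness is not a first-order property]
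Take $T=2$, $\mathcal S=\mathcal A=\{0,1\}$, $s_{t+1}=a_t$, $r_0=0$ and
$r_1(s,a)=-sa$. Then $R=-a_0a_1$ from either initial state. Let $u^*$ always
choose $0$ and let $v$ always choose $1$. Started at $u^*$, the algorithm stops
at once with $y^*=0$. We have $v\in\valid(u^*)$, because $\hat J^v(0)=-1-\lambda$.
With a coin tossed at every epoch,
\[
J^{(1-\delta)u^*+\delta v}=-\delta^2-\lambda\delta^2(1-\delta^2).
\]
The derivative at $\delta=0$ is zero. The derivative formulas of \cite{xiayu}
describe this kind of mixing, and their proof of part (ii) asserts a strictly
negative derivative in every direction of $\valid(u^*)$. That assertion fails
here, although the conclusion of the theorem is correct.
\end{example}

\section{Conclusion}\label{sec:con}

The convergence theorem of Xia and Yu reduces to a comparison of finitely many
parabolas with the same leading coefficient. At a fixed point, either an inner
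optimal policy has a higher vertex, or all inner optimal policies share one
parabola. In the second case that parabola dominates the others on an interval,
and all the local optimality statements follow. The proof bounds the number of
iterations only by $|\HD|$, and we leave sharper bounds open.

\begin{appendices}
\section{Proof of Theorems}

\subsection{Proof of Theorem~\ref{thm:dp}}

\begin{proof}
Put $M_t=\sum_{\tau<t}r_\tau(s_\tau,a_\tau)+V_t(s_t,y_t)$, so that
$M_0=V_0(s_0,y)$ and $M_T=R-\lambda(R-y)^2$. By \eqref{eq:dp}, the conditional
expectation of $M_{t+1}$ given the history and $a_t$ is at most $M_t$, with
equality exactly when $a_t$ is greedy. Taking expectations and summing over $t$
proves the first assertion.

A deterministic greedy policy exists, so $\hat J^*=\max_{v\in\HD}\hat J^v$. Any
two of these finitely many parabolas differ by an affine function, so they
coincide or meet at most once. The meeting points of distinct parabolas give the
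intervals. Each parabola attains its maximum, and hence so does $\hat J^*$. By
\eqref{eq:par}, $J^*=\sup_w\max_y\hat J^w(y)=\max_y\hat J^*(y)$. If $w$ is inner
optimal at a maximizer $y$, then $J^w\ge\hat J^w(y)=J^*$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We use only identity \eqref{eq:par} and the following lemma.

\begin{lem}\label{lem:lottery}
For every randomized or mixed policy $w$ there is a probability vector $p_w$ on
$\HD$ such that
\[
\hat J^w=\sum_{v\in\HD}p_w(v)\,\hat J^v .
\]
If $w=(1-\delta)u+\delta v$ with $\delta>0$, then $p_w(v)>0$.
\end{lem}

\begin{proof}
For a single coin toss this is the definition. Otherwise, draw in advance an
action from $w(\cdot\,|h)$ for every history $h$, independently. This produces
the deterministic policy $v$ with probability $p_w(v)=\prod_h w(v(h)|h)$. A
trajectory never visits the same history twice, so following the drawn policy
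gives it the same law as following $w$. If $w=(1-\delta)u+\delta v$, every factor
of $p_w(v)$ is at least $\delta$.
\end{proof}

The lemma shows that $\hat J^*=\max_{v\in\HD}\hat J^v$, so $B(y)\ne\emptyset$. It
also gives $J^w=\hat J^w(\mu^w)\le\max_{v\in\HD}J^v$ for every $w$, so $J^*$ is
attained in $\HD$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Fixed points.} Let $(u,y)$ be a fixed point, so that $\hat J^*(y)=J^u$. By
finiteness and continuity, there is an interval $I=[y-\eta,y+\eta]$, with
$\eta>0$, such that
\begin{equation}\label{eq:out}
\hat J^v(z)<\hat J^u(z)\qquad\text{for all }z\in I,\ v\in\HD\setminus B(y).
\end{equation}
For $v\in B(y)$ we have $\hat J^v(y)=J^u$, and \eqref{eq:par} gives
\begin{equation}\label{eq:in}
J^v-J^u=\lambda(\mu^v-y)^2,\qquad
\hat J^v(z)-\hat J^u(z)=2\lambda(\mu^v-y)(z-y).
\end{equation}
There are two cases.
\begin{itemize}
\item[(A)] Some $v\in B(y)$ has $\lambda(\mu^v-y)\ne0$. Then $J^v>J^u$. By
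\eqref{eq:out} and \eqref{eq:in}, a member of $B(y)$ with the least mean is inner
optimal on $[y-\eta,y]$, and it is beaten on $(y,y+\eta]$ by a member with the
greatest mean. So $y$ is a break point.
\item[(B)] Every $v\in B(y)$ has $\lambda(\mu^v-y)=0$, and so $\hat J^v=\hat J^u$
identically. By \eqref{eq:out}, all these policies are inner optimal throughout
$I$. So $y$ is not a break point.
\end{itemize}

\emph{Convergence.} A replacement in line~2 raises the value, because
$J^v\ge\hat J^v(y)>\hat J^u(y)=J^u$. Line~3 is reached only at a fixed point. If
$y$ is a break point, we are in case (A), so a replacement of higher value
exists. Hence no policy is visited twice. Since $\HD$ is finite, the algorithm
stops, and it does so at a fixed point $(u^*,y^*)$ in case (B).

\emph{Local optimality.} Take $I$ and $\eta$ for this fixed point. On $I$, the
parabola of a deterministic policy $v$ equals that of $u^*$ if $v\in B(y^*)$, and
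lies strictly below it otherwise. Averaging by Lemma~\ref{lem:lottery}, we obtain
for every policy $w$
\begin{equation}\label{eq:key}
\hat J^w(z)\le\hat J^{u^*}(z)=J^{u^*}-\lambda(z-y^*)^2,\qquad z\in I,
\end{equation}
and the inequality is strict if $p_w(v)>0$ for some $v\notin B(y^*)$.

Maximizing \eqref{eq:key} over $w$ gives $\hat J^*(z)\le J^{u^*}=\hat J^*(y^*)$
on $I$, which is (iii). Taking $z=\mu^w$ turns the left side of \eqref{eq:key}
into $J^w$, which gives (iv).

For (ii), let $w=(1-\delta)u^*+\delta v$. With probability at least $1-T\delta$
every coin selects $u^*$, so $|\mu^w-y^*|\le\delta T^2(\bar r-\underline r)$. As
$\mathcal S$ is finite, there is a single $\epsilon\in(0,1)$ such that
$\mu^w\in I$ for all $\delta<\epsilon$, all $v$ and all $s_0$. Then
\eqref{eq:key} at $z=\mu^w$ gives $J^w\le J^{u^*}$. If
$\hat J^v(y^*)\ne\hat J^{u^*}(y^*)$, then $v\notin B(y^*)$ and $p_w(v)>0$, so the
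inequality is strict.

For (i), pasting gives an optimal policy $v\in\HD$. If $v\notin\valid(u^*)$, then
$v\in B(y^*)$ at every initial state, so $J^v=J^{u^*}$ at every initial state by
(B). In that case $u^*\in\valid(u^*)$ is itself optimal.
\end{proof}

\begin{remark}\label{rem:impl}
Theorem~\ref{thm:main} allows arbitrary choices in lines~2 and~3, and both can be
made from the recursion \eqref{eq:dp}. For line~2 this is Theorem~\ref{thm:dp}.
For line~3, take $v$ as in case (A), choose $z\in I$ with $(\mu^v-y)(z-y)>0$, and
let $v'$ be generated by \eqref{eq:dp} at $z$. Then
$\hat J^{v'}(z)\ge\hat J^v(z)>\hat J^u(z)$, so $v'\in B(y)$ by \eqref{eq:out} and
$J^{v'}>J^u$ by \eqref{eq:in}. The actions of $v'$ depend only on the time, the
state and the accumulated reward, and they are almost surely greedy for $y$.
Thus \eqref{eq:dp} at $y$ also generates $v'$, up to histories of probability
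zero.

Line~2 keeps $u$ whenever it is inner optimal. One may instead keep $u$ only when
it is greedy at every history, and otherwise exchange it for a policy $v$ that
is. By \eqref{eq:in}, such an exchange within $B(y)$ raises the value unless
$\lambda(\mu^v-y)=0$. In that case the next inner problem has the same greedy
actions, and $v$ is kept. So termination is unaffected.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:global}}

\begin{proof}
Realize all policies on one probability space, and let $\mathcal C$ be the set of
their total rewards. A convex combination of two admissible action processes is
admissible, and it yields the same combination of their states and rewards. So
$\mathcal C$ is convex. Expanding the dynamics writes $R$ as an affine function
of the bounded actions. Its coefficients are sums of products of independent
square-integrable variables, so $\mathcal C$ is bounded in $L^2$. In particular,
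all means lie in an interval of some finite length $D$.

Write $y=y^{(k)}$ and $y'=y^{(k+1)}$. Let $X$ be the total reward of $u^{(k+1)}$
and $Z$ that of any policy $w$. Since $X$ maximizes $\E[R-\lambda(R-y)^2]$ over
$R\in\mathcal C$, differentiating along the segment from $X$ to $Z$ gives
$\E[(1-2\lambda(X-y))(Z-X)]\le0$. As $\E X=y'$, it follows that
\begin{align*}
J^w-J^{u^{(k+1)}}&=\E\big[(1-2\lambda(X-y'))(Z-X)\big]-\lambda\Var(Z-X)\\
&\le2\lambda(y'-y)\,\E[Z-X]\le2\lambda D\,|y'-y| .
\end{align*}
On the other hand, \eqref{eq:par} gives
\[
J^{u^{(k+1)}}=\hat J^{u^{(k+1)}}(y)+\lambda(y'-y)^2
\ge J^{u^{(k)}}+\lambda(y'-y)^2 .
\]
The values are therefore nondecreasing. They are bounded above, so
$\lambda|y^{(k+1)}-y^{(k)}|\to0$. Taking the supremum over $w$ in the first
display yields $J^{u^{(k)}}\uparrow J^*$. For a fixed point, apply this to the
constant sequence.
\end{proof}

\end{appendices}
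\end{document}
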